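\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\LL{\mathcal{L}}
\def\pt{\tilde{\phi}}
\def\Nys{Nystr\"{o}m }
\def\bproof{\noindent{\bf Proof}:~}
\def\eproof{\nobreak\hfill$\Box$\medskip}

\begin{document}

\title{Superlinear feature dimension bounds\\ for robust nonlinear SVM classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many explicit features a robust support vector machine needs. Take $L$ samples at mutual distance at least $\Delta$, each uncertain within an $\ell_p$ ball of radius $\gamma$, where $1\le p\le2$. We prove that every feature map chosen before seeing the data needs more than $L^{1+(\gamma/\Delta)^p/16}$ features, already with $O(\log L)$ attributes. Below this size, on a fixed distribution of datasets, the robust hinge loss of every classifier is asymptotically at least that of the zero classifier. No regularity of the features and no bound on the weights is assumed. Random Fourier Features attain the exponent $1+O((\gamma/\Delta)^p)$ when $\gamma\le\Delta/4$. The \Nys method with uniformly sampled landmarks needs $(1-o(1))L$ features, and $L$ suffice.
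\end{abstract}

\section{Introduction}

\noindent A training sample is often known only up to a bounded error. The worst case approach to Support Vector Machine (SVM) classification then asks for a decision rule that is correct on a whole uncertainty set around each sample. For linear rules and the usual uncertainty sets this is a tractable convex program. For kernel rules one must control the images of these sets in the feature space~\cite{xu,maggioni,ribeiro}. Couellan and Jan~\cite{cj} proposed to do so with an explicit map into $\RR^D$, built either from Random Fourier Features (RFF)~\cite{rahimi} or by the \Nys method~\cite{williams}, and they derived a bounding scheme for each. Their model is intended for $n\le D\le L$, where $n$ is the number of attributes and $L$ the number of samples. However, a bounding scheme can only help if the uncertainty sets are separable in $\RR^D$ to begin with. This raises two questions: how large must $D$ be, and could another feature map do much better than these two?

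\medskip
\noindent Without uncertainty, a number of features proportional to $L$ is necessary and sufficient to fit arbitrary labels~\cite{cover}. With uncertainty, the main general bound is the law of robustness of Bubeck and Sellke~\cite{bs}. It states that smooth interpolation of noisy labels takes about $nL$ parameters, under a polynomial bound on the weights. A version for classifiers is given in~\cite{vonberg}. Laws of this generality cannot go beyond $nL$, because the nearest neighbor rule is robust on separated data and has about $nL$ parameters. Finer results are known for particular random feature and neural tangent models~\cite{dohmatob,bombari}, and for sets in random position in the feature space~\cite{chung}. For arbitrary feature maps, lower bounds usually come from spectral arguments~\cite{forster,kms}. These use labels prescribed on all or most of a fixed domain, whereas our uncertainty sets move with the data and cover a vanishing part of the domain. Topological arguments handle such partial labelings and give bounds of the order of the ambient dimension for a single halfspace~\cite{hhm}. We know of no earlier bound beyond $nL$ that holds for all feature maps and well separated Euclidean balls.

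\medskip
\noindent We show that for feature maps chosen before the data, the right order is a power of $L$ larger than one. For $\ell_p$ balls of radius $\gamma$ with centers at distance $\Delta\ge4\gamma$, with $1\le p\le 2$ and $50\log L\le n\le L^{o(1)}$, the least number of features is
$$
L^{\,1+\Theta\left((\gamma/\Delta)^p\right)} .
$$
The lower bound holds for discontinuous features, unbounded weights, every training algorithm and every valid bounding scheme. It applies to the soft margin objective, and a superlinear bound also holds for boxes. We first recall the model. We then bound the capacity of an arbitrary feature space by the spectrum of the noise and deduce the lower bound. Finally we show that RFF match it up to the constant in the exponent, and that the \Nys method, whose features depend on the data, does strictly better.

\section{Notations}

The following notations are used throughout:
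\begin{itemize}
\item $\|.\|$ the Euclidean norm, $\log$ the natural logarithm, and $t_+=\max\{0,t\}$ ;
\item $A\preceq B$ when $B-A$ is positive semidefinite ;
\item $(x_i,y_i)\in\RR^n\times\{-1,1\}$, for $i=1,\ldots,L$, the dataset, with $L\ge2$ ;
\item $U_i=\{z:\|z-x_i\|_p\le\gamma\}$ the uncertainty set of the $i$-th sample ;
\item $\rho=\gamma/\Delta$, always taken in $(0,1/2)$ ;
\item $\vartheta=\rho^p/16$ if $1\le p\le2$, and $\vartheta=\rho^2/400$ if $2<p\le\infty$.
\end{itemize}

\section{Robust SVM models with explicit features: preliminaries}

\noindent Let $\pt:\RR^n\to\RR^D$ be any map. A bounding scheme provides invertible matrices $R_i$ and constants $\Gamma_i$ such that $\|R_i(\pt(z)-\pt(x_i))\|_{\bar p}\le\Gamma_i$ for all $z\in U_i$. With $\bar q$ conjugate to $\bar p$, the resulting model, of the type introduced in~\cite{cj}, is
\begin{equation}\label{model}
\min_{\zeta,b}\quad\frac\lambda2\|\zeta\|^2+\sum_{i=1}^L\Big(1-y_i(\langle\zeta,\pt(x_i)\rangle+b)+\Gamma_i\|R_i^{-\top}\zeta\|_{\bar q}\Big)_+ .
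\end{equation}
By H\"older's inequality, for every $\lambda\ge0$ this objective is at least the exact robust loss
\begin{equation}\label{loss}
\LL(\zeta,b)=\sum_{i=1}^L\ \sup_{z\in U_i}\Big(1-y_i(\langle\zeta,\pt(z)\rangle+b)\Big)_+ .
\end{equation}
The zero classifier has value $L$ in both (\ref{model}) and (\ref{loss}).

\subsection*{The least feature dimension}

A dataset is \emph{$\Delta$-separated} if $\|x_i-x_j\|_p\ge\Delta$ for all $i\ne j$. The nearest neighbor rule is then correct on every $U_i$. We denote by $D_*$ the least $D$ for which some random map $\pt:\RR^n\to\RR^D$ has the following property: on each $\Delta$-separated dataset of size $L$, with probability at least $1/2$, some $(\zeta,b)$ satisfies $\LL(\zeta,b)=0$. The law of $\pt$ may depend on $n,L,p,\gamma,\Delta$, but not on the dataset. This covers RFF with any frequency distribution, polynomial features, hashing, and neural tangent features at initialization.

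\subsection*{Known results used in the proofs}

Besides the Hoeffding and Bernstein inequalities and Brouwer's fixed point theorem, we use three facts.

\medskip
\noindent First, let $X_i$ be independent, bounded, positive semidefinite $D\times D$ matrices with $\sum_i\EE X_i^2\preceq vI$. Then, for $t>0$,
\begin{equation}\label{tail}
\PP\Big[\lambda_{\min}\Big(\sum_i(X_i-\EE X_i)\Big)\le-t\Big]\le D\,e^{-t^2/(2v)} .
\end{equation}
This is the master tail bound~\cite[Theorem 3.6]{tropp} at parameter $\tau=t/v$, combined with $\log\EE e^{-\tau X_i}\preceq\EE e^{-\tau X_i}-I\preceq-\tau\EE X_i+\frac{\tau^2}2\EE X_i^2$.

\medskip
\noindent Second, we use Forster's theorem~\cite{forster}. Take finitely many vectors of $\RR^D$, at least $D$ in number, any $D$ of which are linearly independent. After one invertible linear map followed by normalization to unit length, the average of $vv^\top$ over these vectors equals $I/D$.

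\medskip
\noindent Third, let $x$ be uniform in $\{0,1\}^n$ and let $d_H$ be the Hamming distance. For every nonempty set $Z$ and every $t\ge0$,
\begin{equation}\label{iso}
\PP[x\in Z]\;\PP[d_H(x,Z)\ge t]\le e^{-t^2/n}.
\end{equation}
This follows by applying the bounded differences inequality~\cite{mcdiarmid} to both tails of $d_H(x,Z)$.

\section{Lower bounds for arbitrary feature maps}

\noindent Our main result is the following.

\begin{theorem}\label{main}
Let $p\in[1,\infty]$, $\rho\in(0,1/2)$ and $\epsilon\in(0,1)$. For $L\ge L_0(p,\rho,\epsilon)$ and $n\ge50\log L$, there is a finite set $\Omega\subset\RR^n$ with the following properties. Draw the $x_i$ uniformly in $\Omega$ and the $y_i$ uniformly in $\{-1,1\}$, all independently.
\begin{enumerate}
\item[(a)] The dataset is $\Delta$-separated with probability at least $1-1/L$.
\item[(b)] For every map $\pt:\RR^n\to\RR^D$ with $D\le L^{1+\vartheta}$, with probability at least $1-\exp(-L^{\vartheta/100})$,
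$$
\LL(\zeta,b)\ge(1-\epsilon)L\qquad\mbox{for all }\zeta\in\RR^D,\ b\in\RR .
$$
\item[(c)] More generally, fix $\mathcal I\subset\{1,\ldots,L\}$ and any map with $\max\{D,L\}\le|\mathcal I|L^{\vartheta}$. With the same probability, for all $(\zeta,b)$, the terms of (\ref{loss}) indexed by $\mathcal I$ sum to at least $(1-\epsilon)|\mathcal I|$.
\end{enumerate}
\end{theorem}

\noindent The map $\pt$ may be designed with full knowledge of $\Omega$. By a union bound, the conclusion also holds with high probability for a map selected, after seeing the data, among polynomially many fixed candidates, for instance along a grid of bandwidths. The next two subsections prove the theorem.

\subsection{Bounding the capacity via the spectrum of the noise}

\noindent Let $G$ be a finite abelian group with $N$ elements and let $\nu$ be a probability distribution on $G$, which plays the role of the noise. For a scalar, vector or matrix valued function $h$ on $G$, we write $\EE h$ for its uniform average and
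$$
Ph(x)=\sum_{\delta\in G}\nu(\delta)h(x+\delta),\qquad P^*h(z)=\sum_{\delta\in G}\nu(\delta)h(z-\delta).
$$
Both operators preserve averages, and $\EE[a\,Ph]=\EE[(P^*a)\,h]$ for scalar $a$. Each character $\chi$ of $G$ satisfies $P\chi=\mu_\chi\chi$ with $|\mu_\chi|\le1$. We define
$$
S(D)=\mbox{sum of the $D$ largest values of }|\mu_\chi|^2 ,
$$
taking all of them if $D\ge N$. Thus $1\le S(D)\le D$. The next result says that, up to a logarithm, $D$ features cannot fit more than $\sqrt{D\,S(D)}$ noisy samples with random labels.

\begin{theorem}\label{capacity}
Let $\phi:G\to\RR^D$ be any map and let $\epsilon\in(0,1)$. Let $x_1,\ldots,x_L\in G$ and $y_1,\ldots,y_L\in\{-1,1\}$ be uniform and independent. With probability at least
$$
1-(D+5N)\exp\left(-\frac{\epsilon^3L}{20000\sqrt{D\,S(D)}}\right),
$$
every $w\in\RR^D$ satisfies
\begin{equation}\label{avg}
\sum_{i=1}^L\sum_{\delta\in G}\nu(\delta)\Big(1-y_i\langle w,\phi(x_i+\delta)\rangle\Big)_+\ge(1-\epsilon)L .
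\end{equation}
\end{theorem}

\noindent The proof builds a dual solution of the hinge loss problem, in three steps:
\begin{enumerate}
\item Lower the weights of a small fraction of the points and of the centers, until no feature vector and no noise average of feature vectors is too large.
\item Show that the $L$ noise clouds then span the feature space in a well conditioned way, although $L$ may be much smaller than $D$.
\item Balance the two classes by a least squares correction of the weights, small enough to keep them nonnegative.
\end{enumerate}
We write $S=S(D)$. The spectrum of the noise enters only through the following lemma.

\begin{lemma}\label{smooth}
Let $\psi:G\to\RR^D$ satisfy $\EE\psi\psi^\top\preceq2I$. Then $\EE\|P\psi\|^2\le2S$. If moreover $\|\psi\|^2\le KD$ everywhere, with $K\ge2$, then
$$
\EE\big[(P(\psi\psi^\top))^2\big]\preceq2KS\,I .
$$
\end{lemma}

\bproof
For $h:G\to\RR^D$, put $\hat h(\chi)=\EE[\bar\chi h]$. Suppose that $\|\hat h(\chi)\|^2\le c$ for all $\chi$ and that $\EE\|h\|^2\le cD$. By Parseval's identity, the numbers $\|\hat h(\chi)\|^2/c$ lie in $[0,1]$ and sum to at most $D$. Hence
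\begin{equation}\label{parseval}
\EE\|Ph\|^2=\sum_\chi|\mu_\chi|^2\|\hat h(\chi)\|^2\le cS .
\end{equation}
Next, for a real function $f$ and a unit vector $e$, the Cauchy--Schwarz inequality gives $(\EE[f\langle e,\psi\rangle])^2\le2\EE f^2$. Treating real and imaginary parts separately, we get for every complex function $f$
\begin{equation}\label{bessel}
\|\EE[f\psi]\|^2\le2\,\EE|f|^2 .
\end{equation}

\noindent For $h=\psi$, inequality (\ref{bessel}) gives $\|\hat h(\chi)\|^2\le2$, and we have $\EE\|h\|^2\le2D$. The first claim is (\ref{parseval}) with $c=2$.

\noindent For $h=\langle e,\psi\rangle\psi$, inequality (\ref{bessel}) with $f=\bar\chi\langle e,\psi\rangle$ gives $\|\hat h(\chi)\|^2\le4\le2K$. We also have $\EE\|h\|^2\le KD\,\EE\langle e,\psi\rangle^2\le2KD$. Since $e^\top(P(\psi\psi^\top))^2e=\|Ph\|^2$, the second claim is (\ref{parseval}) with $c=2K$.
\eproof

\noindent We now construct the weights. Normalizing arbitrary features is the idea of Forster~\cite{forster}. Cohen et al.~\cite[Lemma 1]{cohen} showed that lowering the weights of a few rows of a matrix makes all its leverage scores small. Here the points and their noise averages must be controlled together, and reweighting either family changes the other. We therefore use a fixed point.

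\begin{lemma}\label{weights}
Let $\phi:G\to\RR^D$, $K\ge2$ and $\eta>0$. There are functions $a,s:G\to[0,1]$ and a matrix $A\succeq\eta I$ such that $\psi=sA^{-1/2}\phi$ satisfies
\begin{enumerate}
\item[(i)] $\EE[a\,P(\psi\psi^\top)]+\eta A^{-1}=I$ and $\EE\psi\psi^\top\preceq2I$ ;
\item[(ii)] $\|\psi\|^2\le KD$ and $\|a\,P\psi\|^2\le KS$ everywhere ;
\item[(iii)] $\EE[a\,Ps]\ge1-12/K$.
\end{enumerate}
\end{lemma}

\bproof
Fix a continuous function $\theta:[0,1]\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,1]$. Given $(a,s)\in[0,1]^G\times[0,1]^G$, put
$$
r=P^*a,\qquad A=\eta I+\EE[r s^2\phi\phi^\top],
$$
and define
$$
a'=\min\left\{1,\frac{\sqrt{KS}}{\|A^{-1/2}P(s\phi)\|}\right\},\qquad
s'=\theta(r)\min\left\{1,\frac{\sqrt{KD}}{\|A^{-1/2}\phi\|}\right\}.
$$
Each minimum is $1$ when its denominator vanishes. Since $A\succeq\eta I$, the map $(a,s)\mapsto(a',s')$ is a continuous map from a cube to itself. Let $(a,s)$ be a fixed point.

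\noindent Property (ii) follows from $a=a'$ and $s=s'$. Multiplying the definition of $A$ by $A^{-1/2}$ on both sides gives $\EE[r\psi\psi^\top]+\eta A^{-1}=I$, which is the identity in (i). As $r>1/2$ wherever $\psi\ne0$, we also get $\EE\psi\psi^\top\preceq2I$.

\noindent If $a(x)<1$, then $\|P\psi(x)\|^2>KS$. By Lemma~\ref{smooth} and Markov's inequality, this happens on a fraction at most $2/K$ of $G$. Thus $\EE[1-r]=\EE[1-a]\le2/K$, and $r<3/4$ on a fraction at most $8/K$. If $r(z)\ge3/4$ and $s(z)<1$, then $\|\psi(z)\|^2=KD$. Since $\EE\|\psi\|^2\le2D$, this happens on a fraction at most $2/K$. Therefore $\EE[1-s]\le10/K$, and (iii) follows from $1-a\,Ps\le(1-a)+P(1-s)$.
\eproof

\noindent We can now prove Theorem~\ref{capacity}.

\medskip
\bproof
Take $K=17/\epsilon$, fix $\eta>0$ and apply Lemma~\ref{weights}. The objects $a,s,A,\psi$ do not depend on the sample. Define
$$
X_i=a(x_i)\,P(\psi\psi^\top)(x_i),\qquad g_i=a(x_i)\,P\psi(x_i),\qquad H=\sum_{i=1}^LX_i+L\eta A^{-1}.
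$$

\noindent\emph{The noise clouds span the feature space.} By (i), $\EE H=LI$. By Lemma~\ref{smooth} and $a\le1$, we have $\EE X_i^2\preceq2KS\,I$. Consider the two events
\begin{equation}\label{span}
H\succeq\frac L2I,\qquad\sum_{i=1}^La(x_i)Ps(x_i)\ge\Big(1-\frac{13}K\Big)L .
\end{equation}
By (\ref{tail}), the first fails with probability at most $De^{-L/(16KS)}$. By (iii) and Hoeffding's inequality, the second fails with probability at most $e^{-2L/K^2}$. We condition on centers $x_i$ for which both hold. The labels remain independent and uniform.

\medskip
\noindent\emph{The correction is small.} Let $\kappa=\sqrt{D/S}$ and
$$
M=H+\kappa\sum_{j=1}^Lg_jg_j^\top,\qquad u=M^{-1}\sum_{j=1}^Ly_jg_j .
$$
The matrix $M$ does not depend on the labels. By (ii) and (\ref{span}), $\|u\|\le2\sqrt{KS}$.

\noindent Let $v$ be one of the vectors $\psi(z)$ or $\kappa g_i$. There are at most $2N$ distinct such vectors, since $g_i$ is a function of $x_i$. Each satisfies $\|v\|^2\le KD$ by (ii). We have $\langle v,u\rangle=\sum_jy_j\langle M^{-1}v,g_j\rangle$, and $\kappa\sum_jg_jg_j^\top\preceq M$ gives
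$$
\sum_{j=1}^L\langle M^{-1}v,g_j\rangle^2\le\frac{v^\top M^{-1}v}{\kappa}\le\frac{2KD}{\kappa L}=\frac{2K\sqrt{DS}}L .
$$
By Hoeffding's inequality, except with probability $4N\exp(-L/(4K^3\sqrt{DS}))$,
\begin{equation}\label{small}
|\langle\psi(z),u\rangle|\le\frac1K\quad\mbox{and}\quad|\langle\kappa g_i,u\rangle|\le\frac1K\qquad\mbox{for all $z$ and $i$}.
\end{equation}

\noindent\emph{The dual solution.} Assume (\ref{small}) and define the multipliers
$$
c_i(z)=a(x_i)s(z)\Big(1-y_i\langle\psi(z)+\kappa g_i,u\rangle\Big).
$$
They satisfy
\begin{equation}\label{range}
0\le\Big(1-\frac2K\Big)a(x_i)s(z)\le c_i(z)\le1+\frac2K .
\end{equation}
Using $sA^{-1/2}\phi=\psi$ and $y_i^2=1$, we compute
$$
A^{-1/2}\sum_{i}y_iP(c_i\phi)(x_i)=\sum_iy_ig_i-\sum_iX_iu-\kappa\sum_ig_ig_i^\top u=L\eta A^{-1}u .
$$
Let $w\in\RR^D$ and $f=\langle w,\phi\rangle$. Since $A\succeq\eta I$, it follows that
\begin{equation}\label{residual}
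\Big|\sum_iy_iP(c_if)(x_i)\Big|=L\eta\,|\langle w,A^{-1/2}u\rangle|\le2L\sqrt{\eta KS}\,\|w\| .
\end{equation}
By (\ref{range}), we have $(1+2/K)(1-y_if)_+\ge c_i(1-y_if)$ pointwise. We apply $P$ at $x_i$, sum over $i$, and use (\ref{span}), (\ref{range}) and (\ref{residual}). As $(1-2/K)(1-13/K)/(1+2/K)\ge1-17/K$, the left hand side of (\ref{avg}) is at least
\begin{equation}\label{almost}
(1-\epsilon)L-2L\sqrt{\eta KS}\,\|w\|\qquad\mbox{for all }w\in\RR^D .
\end{equation}

\noindent\emph{Removing $\eta$.} Since $1\le S\le\sqrt{DS}$ and $4\cdot17^3<20000$, the three failure probabilities add up to at most the one in the statement, whatever the value of $\eta$. The event that the lower bound (\ref{almost}) holds shrinks as $\eta$ decreases. The intersection of these events over $\eta\downarrow0$ therefore obeys the same probability bound, and on it (\ref{avg}) holds for all $w$.
\eproof

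\subsection{Bounding the spectrum for $\ell_p$ uncertainty sets}

\noindent It remains to find a noise that stays inside the uncertainty sets and has $S(D)$ polynomially smaller than $D$. For $p\le2$ we use random bit flips on a cube, as in lower bounds for locality sensitive hashing and near neighbor search~\cite{mnp,ptw}. We set $d=\lceil24\log L\rceil$, so that $d\le25\log L$ for $L\ge3$.

\begin{proposition}\label{instance}
For $L$ large enough in terms of $p$ and $\rho$, there are a group $G$ with $N\le(15/\rho)^d$, a distribution $\nu$ on $G$ and an injection $\iota:G\to\RR^{2d}$ such that
\begin{enumerate}
\item[(i)] $\PP[\|\iota(x)-\iota(x')\|_p<\Delta]\le L^{-3}$ for independent uniform $x,x'$ ;
\item[(ii)] $\|\iota(x+\delta)-\iota(x)\|_p\le\gamma$ whenever $\nu(\delta)>0$ ;
\item[(iii)] $\sqrt{D\,S(D)}\le D\,L^{-1.02\,\vartheta}$ for all $D\ge L$.
\end{enumerate}
\end{proposition}

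\bproof
For (iii), it is enough to find $\beta\ge2$ such that
\begin{equation}\label{moment}
\sum_\chi|\mu_\chi|^\beta\le L^{1/5}\qquad\mbox{and}\qquad\frac4{5\beta}\ge1.02\,\vartheta .
\end{equation}
Indeed, H\"older's inequality then gives $S(D)\le D\,(L^{1/5}/D)^{2/\beta}\le D\,L^{-8/(5\beta)}$ for $D\ge L$.

\medskip
\noindent\emph{Case $1\le p\le2$.} Take $G=\ZZ_2^d$ and $\iota(x)=\Delta(4/d)^{1/p}x$, padded with zeros. Two uniform points differ in at least $d/4$ coordinates, except with probability $e^{-d/8}\le L^{-3}$. This gives (i). Let $\nu$ be the law of a sum of $T=\lfloor\rho^pd/4\rfloor$ independent, uniformly chosen basis vectors. At most $T$ coordinates change, which gives (ii).

\noindent For large $L$ we have $T\ge\rho^pd/5$. A character supported on $j$ coordinates has $\mu_\chi=(1-2j/d)^T$. With $\beta=25/(2\rho^p)$, we get $|\mu_\chi|^\beta\le e^{-5\min\{j,d-j\}}$. Hence, for large $L$,
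$$
\sum_\chi|\mu_\chi|^\beta\le2(1+e^{-5})^d\le2L^{0.17}\le L^{1/5}.
$$
Finally $4/(5\beta)=0.064\,\rho^p=1.024\,\vartheta$, so (\ref{moment}) holds.

\medskip
\noindent\emph{Case $2<p\le\infty$.} Let $Q$ be the least multiple of $4$ with $Q\ge4\pi/\rho$. Then $Q\le15/\rho$. Take $G=\ZZ_Q^d$, $R=2\Delta d^{-1/p}$ and
$$
\iota(x)=R\,\Big(\cos\frac{2\pi x_j}Q,\ \sin\frac{2\pi x_j}Q\Big)_{j=1,\ldots,d}.
$$
In the plane, $\|v\|/\sqrt2\le\|v\|_p\le\|v\|$. In each of the $d$ planar blocks, two uniform points make an angle of at least $\pi/2$ with probability at least $1/2$, and they are then at $\ell_p$ distance at least $R$. Except with probability $e^{-d/8}$, this happens in at least $d/4$ blocks. The total distance is then at least $R(d/4)^{1/p}\ge\Delta$, which gives (i). Let $\nu$ be uniform on $\{0,1\}^d$. The displacement is at most $2\pi Rd^{1/p}/Q\le\gamma$, which gives (ii).

\noindent Index the characters by integer vectors $\xi\in(-Q/2,Q/2]^d$. Since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$,
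$$
|\mu_\xi|=\prod_{j=1}^d\cos\frac{\pi\xi_j}Q\le\exp\left(-\frac{\rho^2\|\xi\|^2}{46}\right).
$$
With $\beta=276/\rho^2$, we get $\sum_\xi|\mu_\xi|^\beta\le(\sum_{j\in\ZZ}e^{-6j^2})^d\le e^{0.005d}\le L^{1/5}$. Finally $4/(5\beta)=\rho^2/345\ge1.02\,\vartheta$, so (\ref{moment}) holds.
\eproof

\noindent Theorem~\ref{main} now follows.

\medskip
\bproof
Let $\Omega=\iota(G)$, padded with zeros to lie in $\RR^n$. Part (a) follows from Proposition~\ref{instance}(i) and a union bound. Part (b) is a special case of (c).

\noindent For (c), put $D_1=\max\{D,L\}+1\le2|\mathcal I|L^\vartheta$. We apply Theorem~\ref{capacity} to the samples indexed by $\mathcal I$ and to the map $\phi=(\pt\circ\iota,1,0,\ldots,0)$ with values in $\RR^{D_1}$. By Proposition~\ref{instance}(ii), each supremum in (\ref{loss}) is at least the corresponding average in (\ref{avg}). By Proposition~\ref{instance}(iii), the failure probability is at most
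$$
(D_1+5N)\exp\big(-\epsilon^3L^{\vartheta/50}/40000\big).
$$
For fixed $\rho$, both $D_1$ and $N$ are polynomially bounded in $L$. This probability is therefore at most $\exp(-L^{\vartheta/100})$ for large $L$.
\eproof

\noindent Only the average loss under the fixed noise $\nu$ was used. The bound thus also applies to training with this random noise injected in place of a worst case perturbation. Since the weights can be rescaled, it also shows that no classifier has the correct strict sign on all the sets $U_i$.

\subsection{Bounding the dependence on the number of attributes}

\noindent When $n$ is large, a second lower bound takes over. We include it for comparison with the RFF bound below. It combines the isoperimetric argument of~\cite{bs} with the approximation of halfspaces by a small family of fixed sets, an idea from~\cite{bkms}.

\begin{proposition}\label{attributes}
Let $1\le p\le2$ and $\delta=\rho^p/4$. Assume that
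$$
\delta^2n\ge2\log(4nL)\qquad\mbox{and}\qquad D+1\le\frac{\delta^2nL}{16\log(7nL)} .
$$
Draw the $x_i$ uniformly in $\Delta(4/n)^{1/p}\{0,1\}^n$ and the labels uniformly, all independently. The dataset is $\Delta$-separated with probability at least $1-1/L$. For every $\pt:\RR^n\to\RR^D$, the probability that $\LL$ vanishes at some $(\zeta,b)$ is at most $4e^{-L/8}$.
\end{proposition}

\bproof
Put $D_1=D+1$. The assumptions give $n\ge24\log L$ and $D_1\le nL\le2^n$. Separation follows as in Proposition~\ref{instance}. The set $U_i$ contains every vertex within Hamming distance $\delta n$ of $x_i$.

\noindent There are finitely many possible datasets. Fix one separator for each dataset on which $\LL$ vanishes somewhere. A small perturbation of the vectors $(\pt(z),1)$, with $z$ ranging over the vertices, puts them in general position and preserves all the required strict signs. By Forster's theorem, we may thus assume that they are unit vectors $v_z$ with $\EE v_zv_z^\top=I/D_1$, and that each separator is a unit vector $w$.

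\noindent Let $\tau=(2D_1)^{-1/2}$. The function $\langle w,v_z\rangle^2$ is at most $1$ and has mean $1/D_1$. Hence, for some sign $e$, we have $e\langle w,v_z\rangle\ge\tau$ on a fraction at least $1/(4D_1)$ of the vertices. Fix a $\tau/2$-net of the unit sphere with at most $(7\sqrt{D_1})^{D_1}$ points, and let $w_0$ be a net point nearest to $ew$. The set $Z=\{z:\langle w_0,v_z\rangle\ge\tau/2\}$ has measure at least $1/(4D_1)$, and $e\langle w,v_z\rangle\ge0$ on it. So every $U_i$ with $y_i=-e$ misses $Z$.

\noindent By (\ref{iso}), a given $U_i$ misses a fixed set of this measure with probability at most $4D_1e^{-\delta^2n}\le e^{-\delta^2n/2}$. Each label occurs at least $L/4$ times, except with probability $2e^{-L/8}$. A union bound over the sign and the net bounds the probability in the statement by
$$
2e^{-L/8}+2(7\sqrt{D_1})^{D_1}e^{-\delta^2nL/8}\le2e^{-L/8}+2e^{-\delta^2nL/16}\le4e^{-L/8}.
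$$
\eproof

\section{Upper bounds for approximate kernel features}

\noindent In this section $1\le p\le2$. We use the kernel $k(v)=\exp(-t\|v\|_p^p)$, which is Gaussian for $p=2$, with
$$
t=\frac{\log(4L)}{(\Delta-\gamma)^p-\gamma^p}.
$$
We also set
$$
\alpha=\frac{\rho^p}{(1-\rho)^p-\rho^p},\qquad k_0=e^{-t\gamma^p}=(4L)^{-\alpha},\qquad k_1=e^{-t(\Delta-\gamma)^p}=\frac{k_0}{4L}.
$$
On a $\Delta$-separated dataset, every $z\in U_i$ satisfies
\begin{equation}\label{kernel}
k_0\le k(z-x_i)\le1,\qquad0\le k(z-x_j)\le k_1\quad(j\ne i).
\end{equation}

\subsection{Separating uncertainty sets via Random Fourier Features}

\noindent The features are built as follows~\cite{rahimi}:
\begin{enumerate}
\item Draw $J=D/2$ vectors $\omega_1,\ldots,\omega_J$ whose coordinates are independent symmetric $p$-stable variables with characteristic function $s\mapsto e^{-t|s|^p}$.
\item Set $\pt(z)=J^{-1/2}\big(\cos(\omega_l^\top z),\sin(\omega_l^\top z)\big)_{l=1,\ldots,J}$.
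\end{enumerate}
The proof below is the net argument of~\cite{rahimi}, applied to one decision function whose variance is only of order $L$.

\begin{proposition}\label{rff}
Let $B=L(4L)^{2\alpha}$. There is an absolute constant $C$ such that the following holds for every even $D\ge CnB\log(nB)$. On each $\Delta$-separated dataset, with probability at least $1-1/L$, some $\zeta$ satisfies $\LL(\zeta,0)=0$.
\end{proposition}

\bproof
Note that $B=L/k_0^2$. Let $F(z)=\sum_jy_jk(z-x_j)$. By (\ref{kernel}), $y_iF\ge3k_0/4$ on $U_i$. The function $\tilde F(z)=\sum_jy_j\langle\pt(x_j),\pt(z)\rangle$ is an average of $J$ independent copies of $Y=\sum_jy_j\cos(\omega^\top(z-x_j))$. We have $\EE Y=F(z)$, $|Y|\le L$ and
$$
\EE Y^2\le\EE\Big|\sum_jy_je^{\mathrm i\,\omega^\top x_j}\Big|^2=\sum_{j,j'}y_jy_{j'}k(x_j-x_{j'})\le2L .
$$
For each fixed $z$, Bernstein's inequality gives
\begin{equation}\label{bernstein}
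\PP\big[|\tilde F(z)-F(z)|\ge k_0/4\big]\le2e^{-J/(70B)} .
\end{equation}

\noindent Let $X$ be a coordinate of $\gamma\omega$. For $u\ge2$, the truncation inequality for characteristic functions gives
$$
\PP[|X|>u]\le\frac u2\int_{-2/u}^{2/u}\big(1-e^{-t\gamma^p|s|^p}\big)\,ds\le\frac{4t\gamma^p}u\le\frac4{k_0u}.
$$
Take $u=8nJL/k_0$. Except with probability $1/(2L)$, all $nJ$ frequency coordinates are at most $u/\gamma$ in absolute value. The function $\tilde F$ is then $(Lnu/\gamma)$-Lipschitz for the $\ell_p$ norm.

\noindent Each $U_i$ contains a net of radius $\gamma k_0/(4Lnu)$ with at most $(12Lnu/k_0)^n\le(96n^2B^2J)^n$ points. By (\ref{bernstein}), we have $y_i\tilde F\ge k_0/2$ on the net of $U_i$ for all $i$, except with probability
$$
2L\,(96n^2B^2J)^n\,e^{-J/(70B)} .
$$
This is at most $1/(2L)$ when $C$ is large enough. On the two good events, $y_i\tilde F\ge k_0/4$ on every $U_i$, and we take $\zeta=(4/k_0)\sum_jy_j\pt(x_j)$.
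\eproof

\subsection{Separating uncertainty sets via the \Nys method}

\noindent The \Nys features are linear combinations of the kernel functions centered at $m$ training samples, called landmarks. They depend on the data, so they can escape Theorem~\ref{main}(b). The first part of the next result is an elementary check that they do. The second part shows that uniform sampling must then keep almost every sample.

\begin{proposition}\label{nystrom}
\begin{enumerate}
\item[(a)] On every $\Delta$-separated dataset, the \Nys map with $m=L$ has a bounding scheme for which all the loss terms of (\ref{model}) vanish at some $(\zeta,b)$.
\item[(b)] On the data of Theorem~\ref{main}, let $m\le L-L^{1-\vartheta}$ landmarks be sampled uniformly. For any kernel, with probability at least $1-\exp(-L^{\vartheta/100})$, we have $\LL(\zeta,b)\ge(1-\epsilon)(L-m)$ for all $(\zeta,b)$.
\end{enumerate}
\end{proposition}

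\bproof
(a) By (\ref{kernel}), the kernel matrix $\hat K$ is strictly diagonally dominant, hence positive definite. Up to a rotation, the features are $\pt(z)=\hat K^{-1/2}(k(z-x_j))_{j}$. Let $W_i$ be diagonal, with entry $1-k_0$ in position $i$ and $k_1$ elsewhere. By (\ref{kernel}), the choice $R_i=W_i^{-1}\hat K^{1/2}$, $\Gamma_i=1$, $\bar p=\infty$ is a valid scheme. For $\zeta=(2/k_0)\hat K^{1/2}y$ and $b=0$,
$$
y_i\langle\zeta,\pt(x_i)\rangle-\|R_i^{-\top}\zeta\|_1\ge\frac2{k_0}\Big((1-Lk_1)-(1-k_0+Lk_1)\Big)=1 .
$$

\noindent (b) Condition on the landmarks and their indices. The feature map is then fixed and has $D\le L$, and the other samples are still independent and uniform. We apply Theorem~\ref{main}(c) to these $L-m$ samples.
\eproof

\section{A word on the tightness of the dimension bounds}

We finally put the bounds together.

\begin{corollary}
Let $1\le p\le2$ and $\rho\le1/4$. For $L\ge L_0(p,\rho)$ and $n\ge50\log L$,
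$$
\max\left\{L^{1+\rho^p/16},\ \frac{\rho^{2p}\,nL}{512\log(7nL)}\right\}\ \le\ D_*\ \le\ C\,n\,L^{1+4\rho^p}\log(nL),
$$
where $C$ is an absolute constant.
\end{corollary}

\bproof
A random map that attains $D_*$ succeeds with probability at least $(1-1/L)/2$ on the random data of Theorem~\ref{main}, and so does one of its realizations. For large $L$, this forces $D_*>L^{1+\vartheta}$. If $\delta^2n\ge2\log(4nL)$, the same argument with Proposition~\ref{attributes} gives the second lower bound. Otherwise that bound is smaller than $L$ and follows from the first. The upper bound is Proposition~\ref{rff}, since $(1-\rho)^p-\rho^p\ge(3/4)^p-(1/4)^p\ge1/2$ gives $2\alpha\le4\rho^p\le1$.
\eproof

\noindent For $n=L^{o(1)}$, the excess of the exponent over $1$ is thus known within a factor $64$, uniformly in $p$ and $\rho$. No feature map chosen in advance improves on RFF by more than this factor in the excess. Every such map needs polynomially more features than the \Nys method, and the range $D\le L$ is not enough for any fixed ratio $\gamma/\Delta>0$.

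\medskip
\noindent These statements are asymptotic, and we have not optimized $L_0$ or the constants. They concern the ability to fit arbitrary labels, so datasets with more structure may need far fewer features. The lower bound controls the hinge loss and exact separation, but not the fraction of misclassified sets. Proposition~\ref{rff} concerns the exact loss (\ref{loss}), and a given bounding scheme may need more features.

\medskip
\noindent For $p>2$ we do not claim tightness. For boxes with $\rho=1/4$, the classical parity example already rules out a polynomial upper bound. Take $\gamma=1$ and the $L=2^j$ centers equal to $\pm2$ on an unknown set of $j$ coordinates and to $0$ elsewhere, labeled by the product of their signs. The boxes cover $\{-1,1\}^n$, and distinct parities are orthogonal. Forster's spectral bound~\cite{forster} then gives $(D_*+1)^2\ge\frac12\binom nj$. We leave open whether superpolynomially many features are needed for boxes at every fixed $\rho>0$.

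\end{document}
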